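\documentclass[aps,prl,letterpaper,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage[colorlinks]{hyperref}
\newcommand{\Tr}{\mathop{\mathrm{Tr}}}
\newcommand{\tp}{^{\top}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\y}{\mathbf{y}}

\begin{document}

\title{Training smooth additive Gaussian processes on succinct planar data is BQP-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum algorithms can estimate the log marginal likelihood per data point of a Gaussian process in time polylogarithmic in the number $n$ of points, provided the covariance matrix is sparse and well conditioned. We determine when this gives a real advantage in training additive Mat\'ern and squared exponential models. The data are worst-case, have bounded density along each axis, and are supplied by circuits or black boxes that also list neighbours. Training means maximising the log marginal likelihood, up to a constant error per point, over polynomially bounded ranges of signal variance, noise variance and lengthscale. With two input variables, training is BQP-complete for the squared exponential kernel and for Mat\'ern smoothness $\nu>1$. A classical algorithm solves it in polynomial time for $\nu<1$, and in quasi-polynomial time for $\nu=1$. With three or more variables it is BQP-complete for every $\nu$, and with one it is classically easy. In the hard cases, for every $\gamma>0$, there are black-box instances that take polylogarithmic quantum time but $\Omega(n^{1-\gamma})$ classical queries. In the same cases the log determinant per point is DQC1-hard at inverse-polynomial precision.
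\end{abstract}
\maketitle

A Gaussian process (GP) turns a covariance function, or kernel, into a method for supervised learning \cite{GP}. Additive kernels are a standard choice. They describe the output as a sum of unknown functions of one input variable each \cite{HT,DNR}. Before such a model can predict it has to be trained, which means choosing its hyper-parameters to maximise the log marginal likelihood (LML) of the data.

Quantum linear algebra \cite{HHL} was applied to GP prediction in \cite{ZFF}, and to GP training by Zhao, Fitzsimons, Osborne, Roberts and Fitzsimons \cite{source}. The latter authors estimate the LML in time polylogarithmic in $n$ for sparse, well-conditioned covariance matrices, and they argue that complete training inherits this speed-up. Their comparison is with classical methods that read the whole dataset. Other speed-ups of this kind have disappeared once classical algorithms were given comparable access to the data \cite{Tang}. Moreover, for a fixed bounded kernel and independent inputs from a fixed distribution, the sparsity and the condition number grow linearly with $n$ \cite{LKB}. This leaves structured inputs. For those, we know of no result showing that a standard kernel in a fixed number of dimensions is classically hard to train.

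Here we prove such a result, already for two input variables, and we locate the point at which the hardness begins. The mechanism is simple. A differentiable function is nearly linear on a short interval, so three nearby inputs force one value to be the mean of two others. A second input variable lets these values be wired together at will, and taking means suffices for Grover's inversion about the mean. A rough function imposes no such constraint, and fitting two rough functions reduces to random walks.

We first review the model, state the results and relate them to earlier work. We then give a five-step procedure that turns a quantum circuit into a dataset. We analyse the penalty term and the data-fit term of its LML in turn, and combine them to treat complete training. Finally we give the quantum and classical algorithms and discuss the limits of the results.

Consider data $\{(\mathbf{x}_i,y_i)\}_{i=1}^n$ with $\mathbf{x}_i\in\mathbb{R}^d$ and $|y_i|\le1$. The additive GP with base kernel $\kappa$ and hyper-parameters $\theta=(a,\sigma^2,\ell)$ models $\y$ as $\mathcal{N}(0,A)$, where
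\begin{equation*}
A=aK_\ell+\sigma^2I,\qquad (K_\ell)_{ii'}=\sum_{j=1}^d\kappa\Big(\frac{x_{ij}-x_{i'j}}{\ell}\Big).
\end{equation*}
We have $\mathrm{LML}=-\frac n2(\cL+\log2\pi)$, where the loss $\cL=\cP+\cQ$ is the sum of the penalty and data-fit terms
\begin{equation*}
\cP=\tfrac1n\log\det A,\qquad \cQ=\tfrac1n\,\y\tp A^{-1}\y .
\end{equation*}
Given $M\ge2$, the hyper-parameters range over
\begin{equation*}
\Theta_M=\{M^{-1}\le\sigma^2\le1,\quad 0\le a\le M\sigma^2,\quad M^{-1}\le\ell\le1\}.
\end{equation*}
To \emph{train} the model is to output, with probability at least $2/3$, some $\theta\in\Theta_M$ with $\cL(\theta)\le\min_{\Theta_M}\cL+\epsilon$.

We use sparse access, as the quantum algorithm of \cite{source} does. On each axis, every closed unit interval contains the coordinates of at most $s$ points. One procedure returns the rational numbers $(\mathbf{x}_i,y_i)$ given $i$. Another, given an axis $j$ and an integer $k$, lists the indices $i$ with $x_{ij}\in[k,k+1)$. The procedures are either classical circuits or black boxes, and a quantum computer may call them in superposition. The \emph{description length} is the sum of $\log n$, the bit length of an entry and the size of the circuits. \emph{Polynomial time} means polynomial in $M$ and the description length. Throughout, $\kappa,d,s$ and $\epsilon>0$ are fixed, and positive constants $c,C$ may depend on them.

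We call $\kappa$ \emph{admissible} if it has the following properties. It equals $\int\cos(\omega h)\rho(\omega)\,d\omega$ for an even probability density $\rho$. It is H\"older continuous and satisfies $|\kappa(h)|\le Ce^{-c|h|}$. It can be evaluated to accuracy $\eta$ in time polynomial in $1/\eta$ and the length of $h$. An admissible kernel is
\begin{align*}
&\text{\emph{smooth}} &&\text{if }\textstyle\int|\omega|^{2+\beta}\rho(\omega)\,d\omega<\infty\text{ for some }\beta>0,\\
&\text{\emph{rough of order} }\nu\in(0,1] &&\text{if }c\le(1+|\omega|)^{1+2\nu}\rho(\omega)\le C\text{ for all }\omega .
\end{align*}
Mat\'ern kernels of rational order $\nu$ are smooth for $\nu>1$ and rough for $\nu\le1$. The squared exponential kernel is smooth, and so is the compactly supported kernel of \cite{MR}.

\medskip
\textit{Theorem 1.} For every admissible $\kappa$, a quantum computer trains the model in polynomial time. Suppose further that $s\ge10$, and that either $d=2$ and $\kappa$ is smooth, or $d\ge3$. Then the following hold.

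(a) Every promise problem in BQP reduces to one instance of training with data given by circuits, so training is BQP-complete. This remains true if $a=\ell=1$ and only $\sigma^2$ is trained.

(b) For every $\gamma>0$ there are infinitely many $n$ for which, with $M=(\log n)^{O(1)}$ and entries of $O(\log n)$ bits, every classical black-box training algorithm makes $\Omega(n^{1-\gamma})$ queries in the worst case.

(c) Estimating $\cP$ within $1/M$ at a given $\theta\in\Theta_M$ is DQC1-hard under polynomial-time Turing reductions. Under randomised reductions, so is estimating $\cL$ within $1/M$ when $\y$ is instead a black box drawn from $\mathcal{N}(0,A(\theta))$.

\medskip
\textit{Theorem 2.} Let $\kappa$ be admissible. A classical randomised algorithm trains the model in polynomial time if $d=1$, or if $d=2$ and $\kappa$ is rough of order $\nu<1$. If $d=2$ and $\kappa$ is rough of order $1$, the time is $\exp(O(\log^3M))$ times a polynomial in the description length.
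\medskip

The closest hardness results concern matrices that may be chosen freely. Sparse matrix inversion is BQP-complete \cite{HHL}. Eigenvalue counts and spectral sums of log-local Hamiltonians are hard for DQC1, the class defined by one clean qubit \cite{KL,GCD,EHL,Ji}. Advantages for kernel classifiers have been obtained with kernels built from the hard problem itself \cite{LAT,JK}. In Theorem 1 the kernel is fixed, only the data vary, and the hardness extends to finding the optimum.

On the classical side, the general algorithm of \cite{EHL} takes time exponential in the square root of the condition number. Polynomial dependence is known for geometrically local matrices \cite{SF} and for diagonally dominant ones \cite{AKP}. An additive covariance matrix with $d=2$ need be neither.

We borrow several ideas. Averaging equations were shown to capture general linear systems in \cite{KZ,DKPZ}. Smooth kernels are known to reproduce polynomials on tight clusters \cite{DF}. Our classical algorithm uses covariance tapering \cite{FGN}, blockwise preconditioning by graph Laplacians \cite{BHV}, and the random-walk method of von Neumann and Ulam \cite{FL}.

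Three elementary facts will be used repeatedly. First, decay and bounded density give $\|K_\ell\|\le C$ for $\ell\le1$. Dropping all terms with $|x_{ij}-x_{i'j}|\ge R$ changes $K_\ell$ by at most $Ce^{-cR}$ in norm. For two matrices $A,A'\succeq I/(2M)$,
\begin{equation}
|\cP-\cP'|+|\cQ-\cQ'|\le6M^2\|A-A'\|. \label{eq:perturb}
\end{equation}
Second, $1-\kappa(h)\ge c\min(h^2,1)$. This follows from Fatou's lemma near zero, and elsewhere from continuity, decay and $\kappa(h)<1$. Third, whenever $GG\tp$ is invertible,
\begin{equation}
\y\tp(GG\tp)^{-1}\y=\min\{\|g\|^2:Gg=\y\}. \label{eq:var}
\end{equation}

We now turn a circuit into a dataset. The circuit consists of Hadamard gates and signed permutations of the computational basis, each permutation being efficiently computable together with its inverse. This covers the universal set of Hadamard, NOT and Toffoli gates \cite{Shi}, as well as phase oracles.

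\textit{Step 1.} Put the circuit in normal form. Let $D=\frac12\mathbf{1}\mathbf{1}\tp-I$ be the inversion about the mean on two qubits \cite{Grover}, and let $J=\mathrm{diag}(1,-1,-1,-1)$. Direct multiplication gives $H\otimes H=-\mathrm{SWAP}\cdot JDJ$ and $D^2=I$. Add a dummy qubit that receives a Hadamard gate whenever another qubit does. The circuit then takes the form
\begin{equation*}
U=P_TD\cdots P_2DP_1D ,
\end{equation*}
where $D$ acts on the last two qubits and each $P_t$ is a signed permutation. By padding, $T$ exceeds any constant we need. Let $N$ be the dimension of $U$. Fix two sets $S_{\rm in},S_{\rm out}$ of basis strings, each defined by prescribing some bits. Let $X$ be the submatrix of $U$ with rows in $S_{\rm out}$ and columns in $S_{\rm in}$.

\textit{Step 2.} Write the circuit as equations of the form
\begin{equation}
z_u-2z_v+z_{u'}=b_e . \label{eq:mid}
\end{equation}
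For $0\le t\le T$ and each basis string $x$, introduce variables $z_t(x,+)$ and $z_t(x,-)$, and put $\phi_t(x)=z_t(x,+)-z_t(x,-)$. Split layer $t-1$ into groups of four variables $\alpha_1,\dots,\alpha_4$ that differ only in the last two bits of $x$. For each group introduce new variables $g_1,g_2,g$ and impose the seven \emph{gate equations}
\begin{equation*}
\alpha_1-2g_1+\alpha_2=0,\quad \alpha_3-2g_2+\alpha_4=0,\quad g_1-2g+g_2=0,\quad \alpha_i-2g+\alpha_i'=0\quad(1\le i\le4).
\end{equation*}
Here, if $\alpha_i=z_{t-1}(x,\pm)$ and $P_t|x\rangle=\varsigma|x'\rangle$ with $\varsigma\in\{1,-1\}$, then $\alpha'_i$ denotes $z_t(x',\pm\varsigma)$. These equations say that $\alpha'=D\alpha$, and they imply $\phi_t=P_tD\phi_{t-1}$.

Add the \emph{boundary equations} $2\phi_0(x)=1$ for $x\in S_{\rm in}$ and $2\phi_T(x)=0$ for $x\in S_{\rm out}$. They have the form \eqref{eq:mid} with $u=u'$. Call the whole system $Bz=b$. It has $m$ equations, with $NT\le m\le6NT$. Every variable occurs at most ten times, even if a middle occurrence is counted twice.

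\textit{Step 3.} Bound the propagation of errors. For arbitrary $z$, let $r$ be the vector of left-hand sides of the gate equations. Each gate equation determines one new variable from earlier ones, so $E:z\mapsto(r,z_0)$ is a linear bijection. Layer $t$ is an orthogonal image of layer $t-1$, plus a term bounded by $C$ times the norm of the corresponding part of $r$. Summing over layers with the Cauchy--Schwarz inequality gives a matrix $F$ such that
\begin{equation}
\phi_T=U\phi_0+Fr,\qquad\|F\|\le C\sqrt T,\qquad\|E\|\le C,\qquad\|E^{-1}\|\le CT. \label{eq:prop}
\end{equation}

\textit{Step 4.} Place the points. If $d=2$, decrease $\beta$ so that $1/\beta$ is an integer. If $d\ge3$, put $\beta=1$. Set
\begin{equation*}
\delta=T^{-16/\beta},\qquad M=\delta^{-4}.
\end{equation*}
Number the equations and the variables by positive integers. For $d=2$, equation \eqref{eq:mid} contributes the three points
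\begin{equation*}
(Te-\delta,\,Tu),\quad(Te,\,Tv),\quad(Te+\delta,\,Tu'),
\end{equation*}
and we put $\xi=(1,-2,1)\tp$. For $d\ge3$ it contributes the four points
\begin{equation*}
(2Te,\,2Te,\,Tu),\quad(2Te,\,2Te+T,\,Tv),\quad(2Te+T,\,2Te,\,Tv),\quad(2Te+T,\,2Te+T,\,Tu'),
\end{equation*}
with any further coordinates repeating the third, and we put $\xi=(1,-1,-1,1)\tp$. In both cases the first point has output $-\delta b_e$ and the others have output zero. The points are distinct, and the density bound holds with $s=10$. Both access procedures need only index arithmetic and $O(1)$ evaluations of the $P_t^{\pm1}$.

\textit{Step 5.} Read off the covariance. Drop the kernel terms between coordinates at distance at least $T/2$. By \eqref{eq:perturb}, this changes $\cP$ and $\cQ$ by at most $CM^3e^{-cT}$ throughout $\Theta_M$. This is smaller than every tolerance below, so we ignore it. What remains is
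\begin{equation*}
K_\ell=I_m\otimes\Sigma_\ell+\mu ZZ\tp,\qquad\mu=\max(1,d-2).
\end{equation*}
Here $Z$ is the $0/1$ matrix that assigns to each point its variable. The block $\Sigma_\ell$ comes from the first axis when $d=2$, and from the first two axes otherwise. By construction, $\|Z\|^2\le10$ and $Z\tp(p\otimes\xi)=B\tp p$ for all $p\in\mathbb{R}^m$. We claim that, for all $g\perp\xi$,
\begin{equation}
\xi\tp\Sigma_\ell\,\xi\le C(\delta/\ell)^{2+\beta},\qquad
g\tp(\Sigma_1+\delta^4I)^{-1}g\le C\delta^{-2}\|g\|^2,\qquad
g\tp\Sigma_1g\ge c\delta^2\|g\|^2. \label{eq:gadget}
\end{equation}
The third bound follows from the second by Cauchy--Schwarz. For $d\ge3$, the block has eigenvalues $4,2,2,0$ and null vector $\xi$ for every $\ell$, which proves the claim.

For $d=2$, we have $\xi\tp\Sigma_\ell\xi=\int(2-2\cos(\omega\delta/\ell))^2\rho(\omega)\,d\omega$. The first bound follows from $(2-2\cos x)^2\le16|x|^{2+\beta}$. The space $\xi^\perp$ has the orthogonal basis $(-1,0,1)\tp$, $(1,1,1)\tp$. The former is an eigenvector of $\Sigma_1$ with eigenvalue $1-\kappa(2\delta)\ge c\delta^2$. The latter differs from the middle column of $\Sigma_1$ by $O(\delta^2)$, since smoothness gives $1-\kappa(\delta)\le C\delta^2$. Hence \eqref{eq:var} with $G=[\Sigma_1^{1/2}\ \ \delta^2I]$ gives $\mathbf{1}\tp(\Sigma_1+\delta^4I)^{-1}\mathbf{1}\le C$. This proves the second bound and completes the construction.

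We take the penalty term first, and prove Theorem 1(c). Write $n_Y(\lambda)$ for the number of eigenvalues of $Y$ that are at most $\lambda$. Write $N_X(\tau)$ for the number of singular values of $X$ that are at least $\tau$. We show that
\begin{equation}
N_X(1-\delta^5)\le n_{BB\tp}(\delta^4)\le n_{K_1}(\delta^2T^{-12})\le n_{K_1}(\delta^2T^{-4})\le n_{BB\tp}(CT^{-4})\le N_X(\tfrac12). \label{eq:chain}
\end{equation}
By \eqref{eq:prop}, $BE^{-1}$ maps $(r,z_0)$ to $\big(r,\ 2\phi_0|_{S_{\rm in}},\ 2(U\phi_0+Fr)|_{S_{\rm out}}\big)$. Removing $Fr$ is a row operation which, like its inverse, has norm $O(\sqrt T)$. The ordered eigenvalues of $BB\tp$ therefore agree within a factor $CT^3$ with those of
\begin{equation*}
I\oplus8\begin{pmatrix}I&X\tp\\X&I\end{pmatrix}.
\end{equation*}
The eigenvalues of the second summand below $8$ are the numbers $8(1-\tau)$, where $\tau$ runs over the non-zero singular values of $X$. This gives the two outer inequalities.

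For the second inequality, suppose that $\|B\tp p\|^2\le\delta^4\|p\|^2$. By \eqref{eq:gadget}, the Rayleigh quotient of $K_1$ at $p\otimes\xi$ is at most $C\delta^2T^{-16}$, and the min--max principle applies. The third inequality is trivial.

For the fourth, take a unit vector $f$ with $f\tp K_1f\le\delta^2T^{-4}$. Write $f=p\otimes\xi+g$, with every block of $g$ orthogonal to $\xi$. The triangle inequality for the seminorm of $I_m\otimes\Sigma_1$, together with \eqref{eq:gadget}, gives $c\delta\|g\|\le\delta T^{-2}+C\delta T^{-8}$. Hence $\|p\|\ge c$ and $\|B\tp p\|\le\|Z\tp f\|+\|Z\tp g\|\le CT^{-2}$. The map $f\mapsto p$ is thus injective on the relevant spectral subspace, and min--max applies again.

Now put $t=\delta^2T^{-8}$. The function $\log_2\frac{\lambda+2t}{\lambda+t}$ takes values in $[0,1]$. It is within $2T^{-4}$ of $1$ for $\lambda\le tT^{-4}$, and within $2T^{-4}$ of $0$ for $\lambda\ge tT^4$. Summing it over the eigenvalues of $K_1$ and using \eqref{eq:chain} gives
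\begin{equation}
N_X(1-\delta^5)-2nT^{-4}\le\frac{n\,[\cP(1,2t,1)-\cP(1,t,1)]}{\log2}\le N_X(\tfrac12)+2nT^{-4}. \label{eq:count}
\end{equation}
Since $n\le24NT$, two estimates of $\cP$ within $O(T^{-4})$ give a number between these two counts, up to an error $O(NT^{-3})$.

Such counts determine the outcome of a one-clean-qubit computation, by a histogram argument as in \cite{GCD}. A DQC1 circuit on $q$ qubits accepts with probability $2^{1-q}\sum_i\tau_i^2$, where the $\tau_i$ are the singular values of one block of its unitary. We must estimate this within $O(\Delta)$ for a given inverse polynomial $\Delta$. Let $w$ be the size of the circuit plus $\lceil1/\Delta\rceil$.

For each threshold $\tau\in\{2\Delta,3\Delta,\dots\}$ below $1-\Delta$, apply singular value transformation \cite{GSLW}. It gives a circuit of size $\mathrm{poly}(w)$, with $O(1)$ more qubits, and a block of this circuit in which each $\tau_i\ge\tau+\Delta$ has become at least $1-2^{-w}$ and each $\tau_i\le\tau-\Delta$ at most $2^{-w}$. Make the circuit real and approximate it within $2^{-w}$ in our gate set \cite{Shi,DN}. This again costs $O(1)$ qubits and polynomial size, and it multiplies all multiplicities by a known constant.

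We may take $w\le T\le\mathrm{poly}(w)$, so that $2^{1-w}\le\delta^5$ for large $w$. Then \eqref{eq:count} yields a number between $\#\{i:\tau_i\ge\tau+\Delta\}$ and $\#\{i:\tau_i>\tau-\Delta\}$, up to $O(\Delta2^q)$. A Riemann sum for $\sum_i\tau_i^2=\int_0^12\tau\,\#\{i:\tau_i\ge\tau\}\,d\tau$ gives the required estimate.

If $\y\sim\mathcal{N}(0,A)$, then $n\cQ$ has the $\chi^2_n$ distribution. Adding idle qubits makes $n\ge2^w$, and then $|\cL-1-\cP|\le T^{-4}$ except with exponentially small probability. The reduction simulates the black box for $\y$ by sampling each requested entry conditionally on those already returned. Since $A\succeq I/M$, this takes polynomial time for any inverse-polynomial error in total variation. This proves Theorem 1(c).

We turn to the data-fit term. Take a circuit that decides a promise problem with error at most $\delta^5$. For a problem in BQP with input length $w$, repetition gives error $2^{-w}$ with $w\le T\le\mathrm{poly}(w)$, which suffices for large $w$. Prepend Hadamard gates so that the input state is the uniform superposition. Let $S_{\rm in}$ contain all strings, and let $S_{\rm out}$ contain the rejecting ones. Then $\|X\mathbf{1}\|^2=N\Pr[\text{reject}]$. Put $\theta_0=(1,\delta^4,1)$.

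For a yes-instance, set $z_0(x,+)=\frac12$ and $z_0(x,-)=0$, and solve the gate equations exactly. Then $\|z\|^2\le Cm$ and $\|Bz-b\|^2\le\delta^5N$. Block $e$ of $f=\y+\delta Zz$ has inner product $\delta(Bz-b)_e$ with $\xi$. So $f$ is the sum of a vector of norm at most $C\delta\sqrt m$ whose blocks are orthogonal to $\xi$, and a vector of norm at most $\delta\|Bz-b\|$. By \eqref{eq:var} and \eqref{eq:gadget},
\begin{equation}
\y\tp A(\theta_0)^{-1}\y\le f\tp(I_m\otimes\Sigma_1+\delta^4I)^{-1}f+\delta^2\|z\|^2\le Cm. \label{eq:yes}
\end{equation}

For a no-instance, \eqref{eq:prop} shows that for every $z$
\begin{equation*}
X\mathbf{1}=2\phi_T|_{S_{\rm out}}-X(2\phi_0-\mathbf{1})-2(Fr)|_{S_{\rm out}} .
\end{equation*}
Thus $\sqrt{N/2}\le C\sqrt T\,\|Bz-b\|$. The projection $p$ of $b$ onto $\ker B\tp$ therefore satisfies $\|p\|^2\ge cm/T^2$. Apply $\y\tp A^{-1}\y\ge(f\tp\y)^2/f\tp Af$ to $f=p\otimes\xi$, for which $Z\tp f=0$ and $f\tp\y=-\delta\|p\|^2$. For every $\theta$ we obtain
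\begin{equation}
\y\tp A(\theta)^{-1}\y\ge\frac{cm\,\delta^2}{T^2\,(a\,\xi\tp\Sigma_\ell\xi+6\sigma^2)} . \label{eq:no}
\end{equation}
Let $\mathcal{G}$ be the set of $\theta\in\Theta_M$ with $a\le T$, $\sigma^2\le T\delta^4$ and, if $d=2$, also $\ell\ge1/T$. Recall that $\xi\tp\Sigma_\ell\xi=0$ for $d\ge3$. By \eqref{eq:gadget}, the right-hand side of \eqref{eq:no} is at least $cmT^{10}$ on $\mathcal{G}$.

Training returns only a near-optimal $\theta$, so the answer must be made visible in its location. We add data that favour $\theta_0$. A \emph{calibration square} consists of four points whose first two coordinates form an axis-parallel square of side $\delta$, and whose other coordinates agree. The four characters of $\mathbb{Z}_2^2$ diagonalise its covariance matrix for every $\theta$, with eigenvalues
\begin{equation*}
\lambda_1=4a\big(d-1+\kappa(\delta/\ell)\big)+\sigma^2,\qquad\lambda_2=\lambda_3=2a\big(1-\kappa(\delta/\ell)\big)+\sigma^2,\qquad\lambda_4=\sigma^2 .
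\end{equation*}
Choose its outputs to have rational components $\eta_i\in(0,\frac12]$ in this orthonormal basis, with $\eta_i^2$ within a constant factor of $\lambda_i(\theta_0)$. The square contributes $\sum_i(\eta_i^2/\lambda_i+\log\lambda_i)$ to $n\cL$. Because $e^{-x}+x\ge|x|$, its contribution at $\theta$ exceeds that at $\theta_0$ by at least $\Phi(\theta)-C$, where
\begin{equation*}
\Phi(\theta)=\sum_{i=1}^4\Big|\log\frac{\lambda_i(\theta)}{\lambda_i(\theta_0)}\Big| .
\end{equation*}
Add $\Gamma m$ squares, with $\Gamma=1024/\beta$, placing each at a fresh multiple of $T$ on every axis. As in Step 5, they decouple from each other and from the circuit points. Now $n\le4(\Gamma+1)m$.

In a yes-instance, the circuit points contribute at most $Cm$ to $n\cL(\theta_0)$, by \eqref{eq:yes} and $\|A(\theta_0)\|\le C$. At any $\theta\in\Theta_M$ they contribute at least $-4m\log M$. So $\cL(\theta)\le\cL(\theta_0)+\epsilon$ implies
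\begin{equation*}
\Phi(\theta)\le\frac{4\log M}{\Gamma}+C=\tfrac14\log T+C\le\tfrac13\log T .
\end{equation*}
From $\lambda_4$ we get $\sigma^2\le T^{1/3}\delta^4$. From $\lambda_1+2\lambda_2=4da+3\sigma^2$ we get $cT^{-1/3}\le a\le CT^{1/3}$. If $d=2$, then $\lambda_2(\theta_0)\le C\delta^2$, so $1-\kappa(\delta/\ell)\le CT^{2/3}\delta^2$ and hence $\ell\ge cT^{-1/3}$. Every valid output of training therefore lies in $\mathcal{G}$.

In a no-instance, $\cL\ge cT^{10}-\log M$ on $\mathcal{G}$, whereas $\cL(1,1,1)\le C$. No valid output lies in $\mathcal{G}$. Testing membership of $\mathcal{G}$ thus decides the instance. The only comparison points used were $\theta_0$ and $(1,1,1)$, so the argument also applies when only $\sigma^2$ varies. This proves the hardness in Theorem 1(a).

For Theorem 1(b) we use $k$-Forrelation \cite{AA}. Fix $k\ge2$, and let $O_1,\dots,O_k$ be phase oracles on $q$ qubits. The task is to decide whether $\langle0|H^{\otimes q}O_kH^{\otimes q}\cdots O_1H^{\otimes q}|0\rangle$ is at least $2^{-5k}$, or at most $2^{-5k-1}$ in absolute value. Bansal and Sinha proved that this takes $2^{q(1-1/k)}/\mathrm{poly}(q)$ randomised queries \cite{BS}.

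The displayed circuit has a constant gap in its probability of returning $0$. The amplification of Marriott and Watrous \cite{MW} reduces the error to $2^{-w}$. It uses $O(w)$ runs of the circuit and its inverse, $O(w)$ extra qubits, and otherwise only permutations. Then $T=O(qw)$, and $w=C\log q$ makes the error at most $\delta^5$. The resulting dataset has $2^q\le n\le2^q\,\mathrm{poly}(q)$ and $M=\mathrm{poly}(q)$. Each query to it is answered with $\mathrm{poly}(q)$ queries to the oracles. Taking $k>1/\gamma$ proves the claim.

We next give the quantum algorithm, which is that of \cite{source} combined with a grid search. Truncate the kernel terms at distance $R=C\log M$. By \eqref{eq:perturb} the effect is negligible, and each row has $O(\log M)$ entries, which we can list. For $|h|\le R$ we have $|h/\ell-h/\ell'|\le RM^2|\ell-\ell'|$. H\"older continuity and \eqref{eq:perturb} therefore give a grid of $\mathrm{poly}(M)$ values of $(a/\sigma^2,\sigma^2,\ell)$ with the following property. Every $\theta\in\Theta_M$ has a grid point at which $\cP$ and $\cQ$ each differ from their values at $\theta$ by at most $\epsilon/10$.

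At each grid point, run phase estimation for $A$ using sparse Hamiltonian simulation \cite{BCK}. For the maximally mixed input, the mean of $\log\lambda$ over the eigenvalue $\lambda$ is $\cP$. For the input $n^{-1/2}\sum_i|i\rangle\big(y_i|0\rangle+\sqrt{1-y_i^2}\,|1\rangle\big)$, record $1/\lambda$ if the last qubit is $0$, and zero otherwise. The mean is then $\cQ$. On $[1/(2M),CM]$ both functions are bounded and Lipschitz with constants $\mathrm{poly}(M)$. Inverse-polynomial precision and polynomially many repetitions thus estimate every grid value of $\cL$ within $\epsilon/10$ with high probability. Returning the best grid point completes the proof of Theorem 1.

We now return to classical stochastic trace estimation and prove Theorem 2, using the same grid. For $d=1$, approximate $\log\lambda$ and $1/\lambda$ on $[1/(2M),CM]$ by polynomials of degree $\mathrm{poly}(M)$. Row $i$ of such a polynomial in the truncated matrix involves only the points within distance $\mathrm{poly}(M)$ of $x_i$. There are $\mathrm{poly}(M)$ of them, so the row can be computed directly. Averaging over random rows estimates $\cP$ and $\cQ$. This is the locality argument of \cite{SF}.

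For $d=2$, a path may alternate between the axes, and the number of points it can reach grows exponentially with its length. We therefore compare $A$ with a matrix whose inverse is a sum over random walks. Fix $\theta$ and divide all coordinates by $\ell$, which preserves the density bound. On axis $j$, sort the points and cut at every gap of length at least $1/s$. Each resulting cluster has at most $s$ points and diameter below $1$, and it can be found from any of its members with $O(1)$ queries.

For a cluster $t_1\le\dots\le t_k$, put $t_0=t_1-1$ and $h_i=t_{i+1}-t_i$. Define a $k\times k$ matrix $W$ by
\begin{equation*}
g\tp Wg=\sum_{i=0}^{k-1}h_i^{2\nu}u_i^2,\qquad u_i=\sum_{i'>i}g_{i'} .
\end{equation*}
This is the covariance of a walk with independent increments of variances $h_i^{2\nu}$. Let $W_j$ be the direct sum of these blocks on axis $j$, and put $\bar A=a(W_1+W_2)+\sigma^2I$.

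\medskip
\textit{Lemma.} If $\kappa$ is rough of order $\nu$, then $c\bar A\preceq A\preceq\Lambda\bar A$, where $\Lambda=C$ for $\nu<1$ and $\Lambda=C\log M$ for $\nu=1$.

\textit{Proof.} We treat each axis separately. Take an even $C^\infty$ function $\psi$ supported in $(-1/s,1/s)$, with $\psi(0)=1$ and non-negative Fourier transform. The spectral density of $\kappa\psi$ is the convolution of $\rho$ with a rapidly decreasing probability density. Since $c(1+|v|)^{-3}\le\rho(\omega-v)/\rho(\omega)\le C(1+|v|)^3$, it lies between constant multiples of $\rho$. The Gram matrices of $\kappa$ and $\kappa\psi$ on any point set are therefore within constant factors of each other. The latter is block diagonal over the clusters. It thus suffices to compare $W$ with the Gram matrix $\Sigma$ of $\kappa$ on one cluster.

If $f$ is the process with kernel $\kappa$, then $\sum_ig_if(t_i)=u_0f(t_1)+\sum_{i\ge1}u_i(f(t_{i+1})-f(t_i))$. Hence
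\begin{equation*}
g\tp\Sigma g\le s\Big(u_0^2+2\sum_{i\ge1}(1-\kappa(h_i))\,u_i^2\Big).
\end{equation*}
Integrating $\min(\omega^2h^2,2)$ against $\rho$ gives $1-\kappa(h)\le Ch^{2\nu}$ for $\nu<1$. For $\nu=1$ and $h\le1$ it gives $1-\kappa(h)\le Ch^2\log(e/h)\le C(h^2\log M+1/M)$. Since $\sum_iu_i^2\le s^2\|g\|^2$ and $a/M\le\sigma^2$, the upper bound follows.

For the lower bound, fix a $C^\infty$ function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For each $i\ge0$ with $h_i>0$, put
\begin{equation*}
\varphi(t)=\chi\big((t-t_i)/h_i\big)-\chi(t-t_1-2).
\end{equation*}
Then $u_i=\sum_{i'}g_{i'}\varphi(t_{i'})$. The function $\varphi$ is bounded and supported in an interval of length at most $4$. This and the Fourier transform of $\varphi'$ give $|\hat\varphi(\omega)|\le C(1+|\omega|)^{-1}(1+h_i|\omega|)^{-2}$. Fourier inversion and Cauchy--Schwarz yield
\begin{equation*}
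u_i^2\le C\,g\tp\Sigma g\int\frac{|\hat\varphi(\omega)|^2}{\rho(\omega)}\,d\omega
\le C\,g\tp\Sigma g\int\frac{(1+|\omega|)^{2\nu-1}}{(1+h_i|\omega|)^4}\,d\omega\le Ch_i^{-2\nu}\,g\tp\Sigma g .
\end{equation*}
Summing over the at most $s$ values of $i$ gives $W\preceq C\Sigma$. \hfill$\square$
\medskip

Define the smoothing matrices $S_j=aW_j(aW_j+\frac12\sigma^2I)^{-1}$ and their mean $S=\frac12(S_1+S_2)$. They have non-negative entries and row sums at most $1$. To see this, suppose first that $a>0$ and all $h_i>0$. Then $W^{-1}$ is the matrix of the form $\sum_i(f_{i+1}-f_i)^2/h_i^{2\nu}$, with $f_0=0$. So $I+\frac{\sigma^2}{2a}W^{-1}$ has non-positive off-diagonal entries and row sums at least $1$. Its inverse, which is a block of $S_j$, is therefore non-negative with row sums at most $1$. The remaining cases follow by continuity.

Since $\|W_j\|\le s^2$, the spectra of $S_1,S_2$ and $S$ lie in $[0,1-c/M]$. The identity $Y_1+Y_2=Y_1(Y_1^{-1}+Y_2^{-1})Y_2$, with $Y_j=aW_j+\frac12\sigma^2I$, gives
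\begin{equation}
\begin{split}
\bar A^{-1}&=\sigma^{-2}(I-S_2)\Big(\sum_{k\ge0}S^k\Big)(I-S_1),\\
\log\det\bar A&=n\log\sigma^2+\sum_{k\ge1}\frac{\Tr S_1^k+\Tr S_2^k-\Tr S^k}{k}.
\end{split}\label{eq:walk}
\end{equation}
Truncating after $O(M\log(M/\eta))$ terms leaves an error of at most $\eta$ in norm in the first formula, and at most $\eta n$ in the second.

To pass from $\bar A$ to $A$, let $V=I-\bar A^{-1}A/\Lambda$. By the lemma, $\tilde V=A^{1/2}VA^{-1/2}$ is symmetric with spectrum in $[0,1-c/\Lambda]$. We have
\begin{equation}
\begin{split}
\Lambda^{-1}\sum_{k=0}^{p-1}V^k\bar A^{-1}&=A^{-1/2}(I-\tilde V^p)A^{-1/2},\\
\log\det A&=\log\det\bar A+n\log\Lambda-\sum_{k\ge1}\frac{\Tr V^k}{k}.
\end{split}\label{eq:correct}
\end{equation}
Put $\epsilon'=\min(\epsilon,1)/100$ and $p=\lceil C\Lambda\log(\Lambda/\epsilon')\rceil$. The first formula then gives $\cQ$ with relative error at most $\epsilon'$. The first $p$ terms of the second give $\cP$ within $\epsilon'/2$.

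It remains to evaluate these expressions. Say that a matrix $Y$ has \emph{weight} $w$ if, given $i$, we can draw a random pair $(i',x)$ with $|x|\le w$ such that the mean of $x\,\mathbf{e}_{i'}\tp$ is row $i$ of $Y$. Chaining draws shows that weights multiply under products. Choosing a random term shows that they add under sums. A matrix whose rows we can list has weight equal to its largest absolute row sum. For uniformly random $i$, the variables $x\,[i'=i]$ and $y_ixy_{i'}$ have means $\frac1n\Tr Y$ and $\frac1n\y\tp Y\y$. Each mean is therefore estimated within $\epsilon'/10$ by $O(w^2)$ draws.

All powers of $S_1,S_2$ and $S$ have weight $1$. This is the point of the construction, because the long series \eqref{eq:walk} then have only polynomial weight. Replace $\bar A^{-1}$ and $A$ by truncations accurate to $\eta=M^{-Cp}$, and compute all entries to a comparable accuracy. Both matrices have norm $O(M)$, so the truncated expressions in \eqref{eq:correct} change negligibly. These expressions contain products of $O(p)$ factors, each of weight $\mathrm{poly}(M,p)$. In time $M^{O(p)}$, times a polynomial in the description length, we thus obtain $\cP$ within $\epsilon'$ and $\cQ$ within $\epsilon'(1+\cQ)$. Taking medians makes this hold at all grid points with high probability.

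A minimiser of $\cL$ has $\cQ\le1$. Otherwise we could multiply $a$ and $\sigma^2$ by $\cQ$. This stays in $\Theta_M$ because $\sigma^2\cQ\le1$, and it changes $\cL$ by $\log\cQ+1-\cQ<0$. We may therefore discard the grid points whose estimate of $\cQ$ exceeds $2$. The grid point next to a minimiser survives. Every survivor has $\cQ\le3$, so its loss is known within $5\epsilon'$, and the best survivor is a valid output. Finally, $p=O(1)$ for $\nu<1$ and $p=O(\log^2M)$ for $\nu=1$. This proves Theorem 2.

These results have definite limits. The hard inputs are engineered, and the noise variance at $\theta_0$ is a large inverse power of the circuit length. The theorems therefore make no prediction about typical data, and they are consistent with \cite{LKB}. Neighbour lists are assumed, and building them from an unstructured table takes at least linear time. The hardness of training uses worst-case outputs. For outputs drawn from the model, we prove only that evaluating the LML is hard. In two dimensions we do not classify kernels that are neither smooth nor rough, and our classical algorithm needs $s$ and $\epsilon$ to be constant to run in polynomial time.

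Within this setting, the exponential speed-up proposed in \cite{source} is real. It holds unconditionally for black-box data. For data given by circuits, no polynomial-time classical algorithm exists unless all of BQP is classically tractable. For additive Mat\'ern models the boundary is sharp: training captures quantum computation with three input variables, and with two it does so as soon as the smoothness exceeds $\nu=1$.

\end{document}
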